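# Learning Probabilistic Concepts at a Prescribed Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

A model of probability has tolerance γ if it is within γ of the target probabilistic concept on all but an ε fraction of the inputs. Kearns and Schapire showed that shattering large sets with width γ is an obstacle to learning such a model. We extend their lower bound to a weaker kind of shattering, and prove that this is the only obstacle. The result is a necessary and sufficient condition for learning at each individual tolerance, with no loss in γ, and a characterization of polynomial sample size. We also determine what ordinary shattering guarantees. Dimension $d$ at a single width $w\le\gamma/2$ implies that $\tilde O\big(d/(\epsilon\gamma(\gamma-2w+\epsilon\gamma))\big)$ examples suffice, and this bound is optimal up to logarithmic factors. At widths above $\gamma/2$, even dimension one does not guarantee learnability.

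## 1 Introduction

We begin with two situations.

An insurer knows that the claim probabilities of her many customers either all lie between 40% and 50%, or all lie between 50% and 60%. She sees whether or not each of some randomly chosen customers made a claim. She wants to quote, for 99% of the population, a probability that is right to within seven points. If the overall claim rate is clearly above 50% she quotes 55%, and if it is clearly below she quotes 45%. Otherwise nearly everyone must be close to 50%, and she quotes that.

A second insurer has the same goal, but his two bands run from 41% to 51% and from 49% to 59%. Perhaps a tenth of his customers are at 59% and the rest at 49%. Perhaps a tenth are at 41% and the rest at 51%. Until he sees some customer twice, these cases look the same, and no quote is within seven points of both 41% and 59%. The sample he needs grows without bound with the population.

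Both situations fit the model of *probabilistic concepts*, or *p-concepts*, of Kearns and Schapire [12]. The target is a function $c:X\to[0,1]$ from a known class $\mathcal C$, and a random instance $x$ receives label 1 with probability $c(x)$. The learner seeks $h$ with $\Pr[|h(x)-c(x)|>\gamma]\le\epsilon$. We call γ the *tolerance*.

Kearns and Schapire introduced shattering with a width $w$, whose dimension is now called the *fat-shattering dimension*. Their Theorem 6.1 states that if $\mathcal C$ shatters $d$ points with width $w\ge\gamma$, and $\epsilon+\delta\le1/8$ for the failure probability δ, then learning takes $\Omega(d)$ examples. They asked whether this theorem can be strengthened, and for upper bounds that take the width into account. The theorem does not separate our two insurers, since neither of their classes shatters even two points with width $0.07$.

Alon, Ben-David, Cesa-Bianchi and Haussler [2] proved that a class is learnable at *all* tolerances exactly when its fat-shattering dimension is finite at *all* widths. For given ε and γ, their method uses $\tilde O(d/\epsilon^2\gamma^4)$ examples, where $d$ is the dimension at a width of order $\epsilon\gamma^2$. Simon [14] gave lower bounds that grow with $1/\epsilon$ and $1/\gamma$. Bartlett, Long and Williamson [7] and Bartlett and Long [6] developed the theory for expected loss. Recently, Aiyer, Mansour, Moran, Shao and Waknine [1] found the optimal width for uniform convergence, and Alon, Hanneke, Moran and Waknine [4] obtained the optimal rate as well. These upper bounds control an expected loss, and converting them into a tolerance requires a width that shrinks with ε. Anthony and Bartlett [5] obtain tolerance guarantees from a fixed width, but their learner observes real function values. To our knowledge, it has not been known which classes can be learned from random bits at one given tolerance.

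We answer this question. Call a set of points *reversible* if, for each of its subsets, there are $c,c'\in\mathcal C$ with

$$c-c'>2\gamma\ \text{ on the subset},\qquad c-c'<-\eta\ \text{ on the remaining points}.$$

Our main result, Theorem 4.3, is that **$\mathcal C$ is learnable at tolerance γ if and only if, for every $\eta>0$, its reversible sets have bounded size.** The same γ appears on both sides. The upper bound is proved in Section 3 and the lower bound in Section 4, and both are polynomial in the size of the largest reversible set. Every set shattered with width γ is reversible for $\eta\le2\gamma$, so the obstacle of Kearns and Schapire is a special case.

We then return, in Section 5, to ordinary shattering. We show that finite dimension at width $\gamma/2$ suffices for every ε, and that the constant $1/2$ cannot be increased. For each width $w\le\gamma/2$ we find the worst-case sample size up to logarithmic factors. Finally, we exhibit two classes with equal fat-shattering dimension at every width, only one of which is learnable at tolerance γ. A characterization therefore requires a new notion of shattering.

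All of our results concern sample size. We make no claim of computational efficiency.

## 2 The learning model

To avoid questions of measurability we take the domain $X$ to be countable. The lower bounds use finitely supported distributions and hold on any domain. A p-concept class $\mathcal C$ is a nonempty set of functions from $X$ to $[0,1]$. For a target $c\in\mathcal C$ and a distribution $D$, an example is a pair $(x,b)$, where $x$ is drawn from $D$ and the bit $b$ has conditional mean $c(x)$. Examples are independent.

Throughout, $0<\epsilon,\delta,\gamma<1/2$, and lg is the logarithm to base 2. A hypothesis $h:X\to[0,1]$ *errs* at $x$ if $|h(x)-c(x)|>\gamma$. Its *error* is the probability of this event under $D$. In the terminology of [12], a hypothesis of error at most ε is an $(\epsilon,\gamma)$-good model of probability.

Let $m_{\mathcal C}(\epsilon,\delta,\gamma)$ be the least $m$ for which some algorithm, given $m$ examples, achieves error at most ε with probability at least $1-\delta$, for every $c\in\mathcal C$ and every $D$. The algorithm may be randomized, and its hypothesis need not lie in $\mathcal C$. We say that $\mathcal C$ is *learnable at tolerance γ* if this number is finite for all ε and δ.

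### 2.1 Two kinds of shattering

Following [12], $\mathcal C$ *$w$-shatters* the points $x_1,\dots,x_d$ if there are levels $r_1,\dots,r_d$ with the following property. For each $v\in\{0,1\}^d$, some $c\in\mathcal C$ has $c(x_i)>r_i+w$ when $v_i=1$ and $c(x_i)<r_i-w$ when $v_i=0$. The supremum of such $d$ is $\mathrm{fat}_w(\mathcal C)$.

For $\eta>0$, we call $x_1,\dots,x_d$ *$(\gamma,\eta)$-reversible* if for each $v\in\{0,1\}^d$ there are $c_v,c'_v\in\mathcal C$ such that

$$
c_v(x_i)-c'_v(x_i)>2\gamma\ \text{ if }v_i=1,\qquad
c_v(x_i)-c'_v(x_i)<-\eta\ \text{ if }v_i=0. \tag{1}
$$

The supremum of such $d$ is the *reversal dimension* $RD_{\gamma,\eta}(\mathcal C)$. Pairing the shattering witnesses for $v$ and its complement shows that $RD_{\gamma,\eta}(\mathcal C)\ge\mathrm{fat}_\gamma(\mathcal C)$ whenever $\eta\le2\gamma$. A related idea, that of requiring one set to be shattered in two ways at once, underlies the mutual dimensions of Hu and Peale [11].

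For the first insurer, a difference $c-c'$ that exceeds $0.14$ somewhere is nonnegative everywhere, so the reversal dimension is at most 1. For the second, the differences $0.18$ and $-0.02$ occur in every pattern, so every finite set of customers is $(0.07,0.01)$-reversible.

### 2.2 Two tools

Our algorithms will have small expected error. The following standard device supplies the confidence.

**Lemma 2.1** *If some algorithm using $n$ examples has expected error at most $\epsilon/40$ for all $c$ and $D$, then $m_{\mathcal C}(\epsilon,\delta,\gamma)=O(n\log(1/\delta))$.*

**Proof:** Make an odd number $t=O(\log(1/\delta))$ of independent runs, and output their pointwise median. Call a run good if its error is at most $\epsilon/4$. Each run is good with probability at least $9/10$. By Hoeffding's inequality [10], with probability at least $1-\delta$ all but at most $t/4$ runs are good. In that case, wherever the median errs, at least $t/4$ good runs err. The expected number of good runs that err at a random point is at most $t\epsilon/4$, so the median has error at most ε. ■

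A *partial concept* on a set $Z$ is a map $f:Z\to\{0,1,*\}$. A family of these shatters a subset of $Z$ if it realizes every $\{0,1\}$-pattern there. A set $T\subseteq Z$ *completes* $f$ if it contains $f^{-1}(1)$ and avoids $f^{-1}(0)$. The next lemma and its proof are due to Alon, Hanneke, Holzman and Moran [3].

**Lemma 2.2** *Let $P$ be a family of partial concepts on $n$ points that shatters no set of size greater than $d$. There is a family $\mathcal T$ of sets, with $\lg|\mathcal T|\le d\lg^2(n+1)$, that contains a completion of every member of $P$.*

**Proof:** For $Q\subseteq P$, let $s(Q)\le(n+1)^d$ count the sets shattered by $Q$. Let $Q_{z,b}$ consist of the members of $Q$ with value $b$ at $z$. Then $s(Q)\ge s(Q_{z,0})+s(Q_{z,1})$. Indeed, neither part shatters a set containing $z$, and if both shatter $S$ then $Q$ also shatters $S\cup\{z\}$.

To complete $f$, start with $Q=P$ and scan the points in a fixed order. At $z$, guess the bit $b$ that maximizes $s(Q_{z,b})$, breaking ties toward 0. If $f(z)=1-b$, record $1-b$ and replace $Q$ by $Q_{z,1-b}$. Otherwise record $b$. Each replacement at least halves $s(Q)$, which stays positive because $f\in Q$. The recorded string is determined by the positions of the at most $d\lg(n+1)$ replacements. ■

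## 3 An upper bound on sample size

Our algorithm discards the members of $\mathcal C$ that fail certain tests on the sample. Any two survivors will be within $2\gamma$ of each other at most points. Returning a survivor would therefore give tolerance $2\gamma$. To reach γ we need a common center for all the survivors. Bousquet, Kane and Moran [8] use the minimax theorem for a similar purpose in density estimation.

**Lemma 3.1** *Let $G\subseteq[0,1]^n$. Suppose that for all $g,g'\in G$, at most $\rho n$ coordinates satisfy $g_i-g'_i>2\gamma$. Then there is $z\in[0,1]^n$ such that, for every $g\in G$, at most $4\sqrt\rho\,n$ coordinates satisfy $|z_i-g_i|>\gamma$.*

**Proof:** The vectors $z$ that work for a given $g$ form a closed subset of $[0,1]^n$. By compactness, we may assume that $G$ is finite and nonempty.

Draw $g,g'$ independently from any distribution on $G$, and put $p_i=\Pr[g_i-g'_i>2\gamma]$. Let $l_i$ be the least value in the support of $g_i$ with $\Pr[g_i\le l_i]\ge\sqrt{p_i}$. Then $\Pr[g_i<l_i]\le\sqrt{p_i}$. Moreover,

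$$\Pr[g_i>l_i+2\gamma]\cdot\Pr[g'_i\le l_i]\le p_i,$$

so $\Pr[g_i>l_i+2\gamma]\le\sqrt{p_i}$. Thus $y_i=\min(l_i+\gamma,1)$ is farther than γ from $g_i$ with probability at most $2\sqrt{p_i}$. The $p_i$ average at most ρ. By concavity, the expected fraction of coordinates at which $y$ is farther than γ from $g$ is at most $2\sqrt\rho$.

Consider the game in which one player picks $y$, the other picks $g$, and the loss is this fraction. The loss takes finitely many values and $G$ is finite, so the game has finitely many distinct rows. The minimax theorem gives a finitely supported random vector $y$ whose expected loss is at most $2\sqrt\rho$ against every $g\in G$.

Let $z_i$ be a median of $y_i$. If $|z_i-g_i|>\gamma$, then $|y_i-g_i|>\gamma$ with probability at least $1/2$. Hence the loss of $z$ is at most $4\sqrt\rho$. ■

The tests compare predicted and observed totals over a family of sets, as in the work on multicalibration [9]. We obtain the sets from partial concepts formed from pairs of functions, a device also used in [11].

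**Theorem 3.2** *Let $\eta=10^{-6}\epsilon^2\gamma$, and suppose that $RD_{\gamma,\eta}(\mathcal C)\le d$, where $1\le d<\infty$. Then*

$$m_{\mathcal C}(\epsilon,\delta,\gamma)=O\left(\frac{d}{\epsilon^4\gamma^2}\,\log^2\frac d{\epsilon\gamma}\,\log\frac1\delta\right).$$

**Proof:** We first estimate the target $c$ on the sample itself, using only a random half of the labels. Draw examples $(x_1,b_1),\dots,(x_n,b_n)$ and independent fair bits $\sigma_1,\dots,\sigma_n$.

Each pair $g,g'\in\mathcal C$ defines a partial concept on $\{1,\dots,n\}$. Its value at $i$ is 1 if $g(x_i)-g'(x_i)>2\gamma$, is 0 if this difference is below $-\eta$, and is $*$ otherwise. A shattered set of indices gives a reversible set of distinct instances. So Lemma 2.2 supplies a family $\mathcal T$ of completions, depending only on the instances, with $\lg|\mathcal T|\le d\lg^2(n+1)$.

Say that $g\in\mathcal C$ *survives* if

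$$\Big|\sum_{i\in T}\big(2\sigma_ib_i-g(x_i)\big)\Big|\le\eta n\qquad\text{for all }T\in\mathcal T.$$

Given the instances, the variables $2\sigma_ib_i$ are independent, lie in $[0,2]$, and have means $c(x_i)$. By Hoeffding's inequality, $c$ fails to survive with probability at most $2|\mathcal T|e^{-\eta^2n/2}$. This is at most $\epsilon/160$ for a suitable $n=O(d\eta^{-2}\log^2(d/\eta))$.

Let $g,g'$ be survivors, and let $E=\{i:g(x_i)-g'(x_i)>2\gamma\}$. Choose $T\in\mathcal T$ completing their partial concept. Then $E\subseteq T$, and the difference is at least $-\eta$ throughout $T$. Therefore

$$2\gamma|E|-\eta n\ \le\ \sum_{i\in T}\big(g(x_i)-g'(x_i)\big)\ \le\ 2\eta n.$$

Lemma 3.1 thus applies to the survivors' values on the sample, with $\rho=3\eta/(2\gamma)$. Let $z$ be the resulting vector, chosen as a function of the instances and the products $\sigma_ib_i$ alone. Since $4\sqrt\rho\le\epsilon/160$, an independent uniform index $t$ satisfies

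$$\Pr[\,|z_t-c(x_t)|>\gamma\,]\le\epsilon/80. \tag{2}$$

It remains to define a hypothesis on all of $X$. The learner draws the examples, the bits and $t$, and resets $\sigma_t$ to 0. It lets $h(x)$ be the value of $z_t$ obtained when $x_t$ is replaced by $x$. For $x$ drawn independently from $D$, this is the experiment in (2) conditioned on $\sigma_t=0$, an event of probability $1/2$. So $h$ has expected error at most $\epsilon/40$, and Lemma 2.1 applies. ■

## 4 A lower bound on sample size

The proof of Kearns and Schapire shows that a small sample cannot reveal $d$ bits. For a reversible set we must hide a single bit, namely whether the target is some $c_v$ or some $c'_v$. The inequalities (1) leave the witnesses enough freedom to reveal this bit, so we first pass to a subset on which their values are nearly fixed. The counting argument follows Alon et al. [2] and Mendelson and Vershynin [13].

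Suppose each $v\in\{0,1\}^d$ comes with a coloring $\phi_v:\{1,\dots,d\}\to\{1,\dots,K\}$. A *frame* is a set $I$ of coordinates together with two colors $k_i(0),k_i(1)$ for each $i\in I$. A set $V\subseteq\{0,1\}^d$ *realizes* the frame if, for each $u\in\{0,1\}^I$, some $v\in V$ has $v_i=u_i$ and $\phi_v(i)=k_i(u_i)$ for all $i\in I$.

**Lemma 4.1** *The set $\{0,1\}^d$ realizes a frame with*

$$|I|\ge\frac{d}{2\lg(10K)\lg(2dK^2)}.$$

**Proof:** Let $N(V)$ count the frames realized by $V$, including the empty one. Suppose that $|V|\ge2^{d/2}$. A uniform member of $V$ then has a coordinate $i$ of entropy at least $1/2$, and each value of this coordinate has probability above $1/10$. So there are sets $V_0,V_1\subseteq V$, each of size at least $|V|/(10K)$, such that on $V_e$ we have $v_i=e$ and $\phi_v(i)$ is constant.

A frame realized by either set omits $i$. A frame realized by both can be extended by $i$ to another frame realized by $V$. Hence $N(V)\ge N(V_0)+N(V_1)$. By induction on $j\ge1$, we have $N(V)\ge2^j$ whenever $|V|\ge2^{d/2}(10K)^{j-1}$. In particular,

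$$\lg N(\{0,1\}^d)\ge\frac d{2\lg(10K)}.$$

The lemma follows because there are at most $(2dK^2)^n$ frames with $|I|\le n$. ■

**Theorem 4.2** *Suppose that $\mathcal C$ has a $(\gamma,\eta)$-reversible set of size $d\ge2$, and that $\epsilon+\delta\le\eta/10$. Then*

$$m_{\mathcal C}(\epsilon,\delta,\gamma)\ge\left\lfloor\frac{\sqrt d}{170\lg d}\right\rfloor.$$

**Proof:** Let $m$ be the stated bound. We may assume $m\ge1$, and we show that every algorithm using $m$ examples fails. We build two random targets whose samples look alike. We then show that the sample says little about the exact values of the target at an unseen point. This last step is needed because the gap in (1) may exceed $2\gamma$ by an arbitrarily small amount.

*The targets.* Divide $[0,1]$ into $d$ intervals of length $1/d$. Let $\phi_v(i)$ name the intervals containing $c_v(x_i)$ and $c'_v(x_i)$. Lemma 4.1, with $K=d^2$, gives a frame on a set $I$ of size $n\ge d/(72\lg^2d)$. Thus $m\le\sqrt n/20$ and $n\ge400$.

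For each $u\in\{0,1\}^I$, choose a string $v$ as in the definition of realization, and rename its pair $(c_u,c'_u)$. For $e\in\{0,1\}$, let $a_i(e),a'_i(e)$ be the values at $x_i$ of the pair chosen for the constant string $e$. Then, for all $u$ and all $i\in I$,

$$|c_u(x_i)-a_i(u_i)|\le1/d,\qquad|c'_u(x_i)-a'_i(u_i)|\le1/d. \tag{3}$$

Put $A_i=a_i(1)-a'_i(1)\in(2\gamma,1]$ and $B_i=a'_i(0)-a_i(0)\in(\eta,1]$. Draw the bits $u_i$ independently, with

$$\Pr[u_i=1]=\frac{B_i}{A_i+B_i}\ge\frac\eta2.$$

This choice makes $\mathbf E[a_i(u_i)]=\mathbf E[a'_i(u_i)]$. Call the common value $\mu_i$.

Let $D$ be uniform on $\{x_i:i\in I\}$. The target is $c_u$ in the first experiment and $c'_u$ in the second. In the *idealized* experiments, labels at $x_j$ are instead drawn with means $a_j(u_j)$ and $a'_j(u_j)$, respectively. By (3), for each $u$ this changes the distribution of the sample by at most $m/d$ in total variation.

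*Errors at one point.* Fix $i\in I$, and condition on $u_i=1$ until further notice. Let $r(u)=(c_u(x_i)+c'_u(x_i))/2$, and let $\tau$ be a median of $r(u)$. By (1), we have $c_u(x_i)>r(u)+\gamma$ and $c'_u(x_i)<r(u)-\gamma$. Thus the hypothesis $h$ errs at $x_i$ in the first and second experiments, respectively, on the events

$$\mathcal E_1=\{h(x_i)\le\tau\le r(u)\},\qquad\mathcal E_2=\{h(x_i)>\tau\ge r(u)\}.$$

Work in the idealized experiments. Condition also on the event that the $m$ sampled indices are distinct and different from $i$. This event is independent of $u$ and has probability at least $1-m^2/n$. The sampled indices now form a uniform $m$-subset $J$ of $I\setminus\{i\}$. Given the indices, the labels are independent with means $\mu_j$ in both experiments. So $q=\Pr[h(x_i)\le\tau]$ is the same in both.

Let $F$ be the indicator of $r(u)\ge\tau$, so that $\mathbf E[F]\ge1/2$. Let $F_J$ be its conditional expectation given $J$ and the bits $u_j$, $j\in J$. Expand $F=\sum_S\hat F(S)\chi_S$, where $S$ ranges over subsets of $I\setminus\{i\}$ and $\chi_S$ is the product of the standardized bits in $S$. The $\chi_S$ are orthonormal, and $F_J$ retains exactly the terms with $S\subseteq J$. Consequently,

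$$\mathbf E\big[(F_J-\mathbf E[F])^2\big]=\sum_{S\ne\emptyset}\hat F(S)^2\Pr[S\subseteq J]\le\frac{m}{4(n-1)}.$$

Given $J$ and the bits in $J$, the hypothesis is independent of the other bits. By the Cauchy–Schwarz inequality, in the first experiment

$$\Pr[\mathcal E_1]=\mathbf E\big[\mathbf 1\{h(x_i)\le\tau\}\,F_J\big]\ge\frac q2-\frac12\sqrt{\frac m{n-1}}.$$

The same argument, with the indicator of $r(u)\le\tau$, bounds $\Pr[\mathcal E_2]$ in the second experiment with $1-q$ in place of $q$.

Now remove the conditioning on the indices and undo the idealization. Given $u_i=1$, the probabilities of erring at $x_i$ in the two experiments sum to at least

$$\Big(1-\frac{m^2}n\Big)\Big(\frac12-\sqrt{\frac m{n-1}}\Big)-\frac{2m}d\ \ge\ \frac{399}{400}\Big(\frac12-\frac1{\sqrt{399}}\Big)-\frac1{200}\ >\ \frac25.$$

*Averaging.* Remove the conditioning on $u_i$, and choose between the experiments by a fair coin. At every $x_i$, the hypothesis errs with probability greater than $(\eta/2)(1/5)=\eta/10$. So its expected error exceeds $\eta/10$ for some fixed target. A successful algorithm has expected error at most $\epsilon+\delta\le\eta/10$, a contradiction. ■

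The two bounds give our main result.

**Theorem 4.3** *Let $0<\gamma<1/2$.*

1. *A p-concept class $\mathcal C$ is learnable at tolerance γ if and only if $RD_{\gamma,\eta}(\mathcal C)$ is finite for every $\eta>0$.*
2. *For a sequence of classes $\mathcal C_n$, the sample size $m_{\mathcal C_n}(\epsilon,\delta,\gamma)$ is bounded by a polynomial in $n$, $1/\epsilon$ and $1/\delta$ if and only if $RD_{\gamma,\eta}(\mathcal C_n)$ is bounded by a polynomial in $n$ and $1/\eta$.*

**Proof:** Sufficiency in both parts follows from Theorem 3.2. For necessity, the dimension is zero when $\eta\ge1$. When $\eta<1$, apply Theorem 4.2 with $\epsilon=\delta=\eta/20$. ■

The bound of Kearns and Schapire is linear in $d$, while Theorem 4.2, under its weaker hypothesis, gives about $\sqrt d$. Some loss in the exponent is unavoidable. On a domain of $d$ points, take $\gamma=1/3$ and

$$\mathcal C=\{0,2/3\}^d\cup\{1/3,1\}^d.$$

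The whole domain is $(1/3,1/4)$-reversible. A learner need only identify the part containing the target, and then output the constant $1/3$ or $2/3$. Let $P$ be the cubic equal to $-1$ at $0$ and $2/3$, and to $1$ at $1/3$ and $1$. Three labels of one instance $x$ give a bounded unbiased estimate of $P(c(x))$. By the birthday bound for triples, under any distribution some instance occurs three times in $O(d^{2/3})$ draws with constant probability. Hence $O(d^{2/3}\log(1/\delta))$ examples suffice.

## 5 The width of shattering

We now ask how much follows from a bound on $\mathrm{fat}_w(\mathcal C)$ at a single width.

### 5.1 Half the tolerance suffices

We first enclose the target in one of a small number of bands of height about $2w$. Covers of this kind are also central to [1]. We then predict the labels one at a time by *defensive forecasting*, a method of Vovk, Takemura and Shafer [15]. Each edge of each band has a gambler who bets against predictions that lie near or beyond that edge. The predictions are chosen so that the gamblers' total wealth never grows. A prediction that is far from the target is profitable, in expectation, to one of the gamblers of the true band.

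**Theorem 5.1** *Let $0<w\le\gamma/2$, and suppose that $\mathrm{fat}_w(\mathcal C)\le d$, where $1\le d<\infty$. Then*

$$m_{\mathcal C}(\epsilon,\delta,\gamma)=O\left(\frac{d}{\epsilon\gamma(\gamma-2w+\epsilon\gamma)}\,\log^2\frac d{\epsilon\gamma}\,\log\frac1\delta\right).$$

**Proof:** Set $a=\epsilon\gamma/240$, $k=\lceil2/a\rceil$ and $\zeta=\gamma-2w+a/2$. Draw $n$ examples, and condition on the instances $x_1,\dots,x_n$.

*The bands.* Each $g\in\mathcal C$ defines a partial concept on the pairs $(t,r)$ with $1\le t\le n$ and $r\in\{0,1/k,\dots,1\}$. Its value is 1 if $g(x_t)>r+w$, is 0 if $g(x_t)<r-w$, and is $*$ otherwise. These partial concepts shatter no set larger than $d$. Lemma 2.2 gives a family $\mathcal T$ of completions with $\lg|\mathcal T|\le d\lg^2(n(k+1)+1)$.

For $T\in\mathcal T$, let $r_t$ be the largest $r$ with $(t,r)\in T$, or 0 if there is none. Put $l_t=r_t-w$ and $u_t=r_t+w+1/k$. If $T$ completes the partial concept of the target $c$, then

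$$l_t\le c(x_t)\le u_t,\qquad u_t-l_t\le2w+a/2. \tag{4}$$

*The predictions.* Each $T$ has two gamblers, each with initial wealth 1. Their stakes in round $t$, as functions of the prediction $p\in[0,1]$, are

$$\max(l_t+a-p,\,0)\qquad\text{and}\qquad-\max(p-u_t+a,\,0).$$

When label $b_t$ is revealed, the wealth of a gambler with stake $s$ is multiplied by $1+s(b_t-p)/4$. Since $|s|\le2$, this factor lies in $[1/2,3/2]$.

Let $S(p)$ be the sum, over all gamblers, of current wealth times stake. This is a continuous function. Predict $p_t=0$ if $S(0)\le0$. Otherwise predict $p_t=1$ if $S(1)\ge0$, and a zero of $S$ in the remaining case. In every case $S(p_t)(b_t-p_t)\le0$, so the total wealth never exceeds $2|\mathcal T|$.

*The errors.* Fix a $T$ satisfying (4). Let $s_t$ be the stakes of its first gambler, and let $y_t=c(x_t)-p_t$. Both are determined before $b_t$ is revealed. Take the logarithm of this gambler's final wealth, use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and take expectations. We obtain

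$$\sum_{t=1}^n\mathbf E\big[s_ty_t-s_t^2/4\big]\le4\ln(2|\mathcal T|). \tag{5}$$

If $s_t>0$, then $y_t\ge s_t-a$ by (4). So in every round,

$$s_ty_t-s_t^2/4\ \ge\ 3s_t^2/4-as_t\ \ge\ -a^2/3.$$

If $y_t>\gamma$, then (4) gives $s_t\ge y_t-2w+a/2>\zeta$, and also $s_t\le y_t+a\le2y_t$. In such a round,

$$s_ty_t-s_t^2/4\ \ge\ s_ty_t/2\ >\ \gamma\zeta/2.$$

Substituting in (5), the expected fraction of rounds with $y_t>\gamma$ is at most

$$\frac{2a^2}{3\gamma\zeta}+\frac{8\ln(2|\mathcal T|)}{n\gamma\zeta}.$$

Since $\zeta\ge a/2$, the first term is at most $\epsilon/180$. The second is at most $\epsilon/160$ for a suitable

$$n=O\Big(\frac d{\epsilon\gamma\zeta}\log^2\frac d{\epsilon\gamma}\Big).$$

The second gambler gives the same bound for rounds with $y_t<-\gamma$. So the expected fraction of rounds with $|p_t-c(x_t)|>\gamma$ is at most $\epsilon/40$.

Finally, the learner chooses $t$ uniformly, and lets $h(x)$ be the prediction $p_t$ obtained when $x_t$ is replaced by $x$ throughout the construction. This prediction uses only the instances and $b_1,\dots,b_{t-1}$. Hence $h$ has expected error at most $\epsilon/40$. Lemma 2.1 and the inequality $\zeta\ge(\gamma-2w+\epsilon\gamma)/480$ complete the proof. ■

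### 5.2 Probabilistic concepts of bounded oscillation

One family of classes shows that both the threshold and the rate in Theorem 5.1 are correct. The domain consists of a special point $x_0$ and $d$ countably infinite *blocks*. Let $\mathcal O_{d,w}$ contain the p-concepts that vanish at $x_0$ and satisfy $|c(x)-c(x')|\le2w$ whenever $x,x'$ lie in the same block.

**Theorem 5.2** *Let $d\ge1$, $0<w\le1/4$ and $\mathcal C=\mathcal O_{d,w}$. Then $\mathrm{fat}_w(\mathcal C)=d$, and the following hold.*

1. *If $\gamma<2w$ and $\epsilon+\delta\le(2w-\gamma)/20$, then $m_{\mathcal C}(\epsilon,\delta,\gamma)=\infty$.*
2. *If $2w\le\gamma\le1/8$, $\epsilon\le1/32$ and $\delta\le1/8$, then*

$$m_{\mathcal C}(\epsilon,\delta,\gamma)>\frac d{3072\,\epsilon\gamma\,(\gamma-2w+32\epsilon\gamma)}.$$

**Proof:** One point from each block is $w$-shattered, at level $1/2$, by the functions that are constantly 0 or 1 on each block. The point $x_0$ cannot be shattered. If two points $x,x'$ of one block were shattered with levels $r\ge r'$, some $c$ would have $c(x)-c(x')>r-r'+2w\ge2w$. So the dimension is $d$.

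For part 1, let $\theta=(2w-\gamma)/2$, and let $v$ be any $\{0,1\}$-valued function on the first block. On that block put $c=1/2-\theta+2wv$ and $c'=1-c$, and let both vanish elsewhere. Then $c-c'$ equals $2w+\gamma>2\gamma$ where $v=1$, and equals $-2\theta$ where $v=0$. So $RD_{\gamma,\theta}(\mathcal C)=\infty$, and Theorem 4.2 applies.

For part 2 we use Assouad's method of hiding independent signs. Set

$$\Delta=\gamma-2w+32\epsilon\gamma,\qquad p=\frac\Delta{2\gamma},\qquad M=\frac{32\epsilon\gamma}\Delta.$$

Then $p,M\le1$, $Mp=16\epsilon$, and $\gamma<\Delta+2w\le1/4$. The stated bound equals $d/(96M\Delta^2)$. Suppose that an algorithm succeeds with $m\le d/(96M\Delta^2)$ examples.

Select $N$ points in each block. Let $D$ spread mass $M$ evenly over the selected points and put the rest on $x_0$. Independently give each block $j$ a fair sign $\xi_j$, and each of its selected points a bit $v(x)$ of mean $p$. Put $v=0$ at the other points. The target on block $j$ is

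$$c(x)=1/2+\xi_j\big(\Delta+2w\,v(x)\big).$$

Call $x$ *extreme* if $v(x)=1$, and let $Z$ be the mass of the extreme points at which the hypothesis errs. We let $N\to\infty$ with all other parameters fixed. The total mass of the extreme points converges in mean to $Mp$. The algorithm's guarantee therefore gives

$$\mathbf E[Z]\le\epsilon+\delta Mp+o(1)\le3\epsilon+o(1). \tag{6}$$

On the other hand, $\mathbf E[Z]$ is the probability that an independent test point is extreme and the hypothesis errs there. With probability $1-o(1)$, no block point is repeated among the examples and the test point. At a cost of $o(1)$, we may thus give each draw its own independent bit $v$. Labels in block $j$ then have mean $1/2+\xi_j\beta$, where

$$\beta=\Delta+2wp\le\min(3\Delta/2,\,1/4).$$

Fix all signs except $\xi_j$. The Kullback–Leibler divergence between the two resulting distributions of the sample is at most

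$$m\cdot\frac Md\cdot\frac{4\beta^2}{1/4-\beta^2}\ \le\ \frac{48\,mM\Delta^2}d\ \le\ \frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. For a test point $x$ in block $j$, it follows that $\xi_j(h(x)-1/2)\le0$ with probability at least $1/4$. Independently, $x$ is extreme with probability $p$. When both events occur, $h$ errs at $x$, because $\Delta+2w>\gamma$. Hence $\mathbf E[Z]\ge Mp/4-o(1)=4\epsilon-o(1)$, contradicting (6). ■

Even the fat-shattering dimension at every width does not decide learnability at a given tolerance. Fix $0<w\le1/4$. On the domain of $\mathcal O_{1,w}$, let $\mathcal B_w$ contain the p-concepts that are unrestricted at $x_0$ and lie in $[1/2-w,1/2+w]$ elsewhere. Both classes have infinite dimension at widths below $w$, dimension one at widths in $[w,1/2)$, and dimension zero at larger widths. The class $\mathcal B_w$ is learnable at every tolerance $\gamma\ge w$, by using the observed frequency at $x_0$ and $1/2$ elsewhere. By Theorems 5.1 and 5.2, the class $\mathcal O_{1,w}$ is learnable exactly when $\gamma\ge2w$.

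## 6 Conclusions and open problems

Finite fat-shattering dimension at width γ is necessary for learning at tolerance γ, by the theorem of Kearns and Schapire. We have shown that finite dimension at width $\gamma/2$ is sufficient, that no condition on the fat-shattering dimension alone closes this gap, and that the reversal dimension does close it.

Several quantitative questions remain. The best exponent of $d$ in a bound like Theorem 4.2 lies between $1/2$ and $2/3$, and we do not know its value. The factor $\epsilon^{-4}$ in Theorem 3.2 comes from the square root in Lemma 3.1. Can it be reduced to $\epsilon^{-2}$? How much of the logarithmic factor in Theorem 5.1 is needed?

Our learners also search through very large families of tests and bands. It would be useful to identify natural classes that can be learned in polynomial time at the smallest tolerance for which they are learnable at all.
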